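# Dimension-Dependent Limits on the Control of the Surrogate Constraint Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract—Combettes' block-iterative surrogate constraint splitting method converges when every constraint is revisited after a bounded delay. We determine how far this requirement can be weakened for finitely many consistent convex constraints in $\mathbb R^N$. If $N\le3$, it suffices to use each constraint infinitely often. This fails in $\mathbb R^4$, even for Haugazeau's iteration with exact projections onto three sets. Suppose that the $k$th sweep through the constraints takes at most $M_k$ iterations, with $(M_k)$ nondecreasing. For three sets and exact projections, convergence is guaranteed if and only if $\sum M_k^{-1/2}=\infty$ when $N=4$, $\sum(\log M_k)^2/M_k=\infty$ when $N=5$, and $\sum1/M_k=\infty$ when $N\ge6$. For subgradient projections, the criterion is $\sum1/M_k=\infty$ for every $N\ge4$.**

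## I. INTRODUCTION

A strictly convex quadratic recovery problem with closed convex constraints $(S_i)_{i\in I}$ in $\mathbb R^N$ can be written as

$$\text{minimize }\langle R(x-r)\mid x-r\rangle\quad\text{over}\quad S=\bigcap_{i\in I}S_i,\tag{1}$$

where $r$ is a reference signal and $R$ is symmetric positive definite. The method of [8], which descends from Haugazeau's [9], solves (1) by minimizing the objective over two half-spaces at each iteration. One half-space summarizes the past. The other is built from a block of constraints chosen by the user.

Freedom in the choice of these blocks is one of the method's main advantages, but its convergence theorem [8, Thm. 16] requires each constraint to return after a bounded delay. Projection methods for feasibility need no such bound in Euclidean spaces. We ask how much of this restriction is necessary.

The answer depends on the dimension. Let $M_k$ be a nondecreasing bound on the length of the $k$th sweep through the constraints. The following conditions are necessary and sufficient for convergence on all consistent problems of the indicated type.

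| Dimension | Three sets, exact projections | Finitely many constraints, subgradient projections |
|---|---|---|
| $N\le3$ | no condition | no condition |
| $N=4$ | $\sum M_k^{-1/2}=\infty$ | $\sum 1/M_k=\infty$ |
| $N=5$ | $\sum(\log M_k)^2/M_k=\infty$ | $\sum 1/M_k=\infty$ |
| $N\ge6$ | $\sum 1/M_k=\infty$ | $\sum 1/M_k=\infty$ |

The convergence statements use no constraint qualification. The counterexamples consist of two half-spaces and one convex cone, with $R=\mathrm{Id}$ and no relaxation.

Section II describes the setting and Section III reviews earlier work. Section IV states the results and explains their geometry. Section V concludes. All proofs are in the Appendix.

## II. NOTATION, ASSUMPTIONS, AND BACKGROUND

### A. Notation and assumptions

We write $\langle x\mid y\rangle_R=\langle Rx\mid y\rangle$, and $d_A$ is the distance to a set $A$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the orbit, but not on running indices.

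**Assumption 1** *$I$ is finite, $S_i=\{f_i\le0\}$ with $f_i\colon\mathbb R^N\to\mathbb R$ convex, and $S\ne\emptyset$.*

This assumption holds throughout. The solution of (1) is denoted by $\overline x$.

### B. The algorithm

A *subgradient projection* of $x$ onto $S_i$ is $x-f_i(x)t/\|t\|^2$ with $t\in\partial f_i(x)$ if $f_i(x)>0$, and is $x$ otherwise. We speak of *exact projections* when $f_i=d_{S_i}$ for every $i$. The following is [8, Algorithm 14], with the condition on weights imposed there.

**Algorithm 2** *Fix $\varepsilon,\delta\in\,]0,1[$ and set $x_0=r$. At iteration $n$:*

① *Choose $\emptyset\ne I_n\subset I$ and subgradient projections $p_{i,n}$ of $x_n$ onto $S_i$, $i\in I_n$.*

② *Choose convex weights $(\omega_{i,n})_{i\in I_n}$ giving weight at least $\delta$ to a longest vector $p_{i,n}-x_n$. Put $b_n=\sum_i\omega_{i,n}(p_{i,n}-x_n)$.*

③ *If $b_n=0$, put $z_n=x_n$. Otherwise put $z_n=x_n+\lambda_nR^{-1}b_n$, where*

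$$\lambda_n\in[\varepsilon L_n,L_n],\qquad L_n=\frac{\sum_i\omega_{i,n}\|p_{i,n}-x_n\|^2}{\langle R^{-1}b_n\mid b_n\rangle}.$$

④ *Let $x_{n+1}$ minimize the objective of (1) over $D_n\cap H_n$, where*

$$D_n=\{y:\langle y-x_n\mid r-x_n\rangle_R\le0\},\qquad H_n=\{y:\langle y-z_n\mid x_n-z_n\rangle_R\le0\}.$$

The *basic version* has $R=\mathrm{Id}$, singleton blocks, and $\lambda_n=1$. With exact projections it is Haugazeau's iteration, with the order of the sets left free.

**Definition 3** *The control $(I_n)$ is* repetitive *if every $i\in I$ belongs to infinitely many blocks. Let $M=(M_k)$ be a nondecreasing sequence of integers with $M_0\ge3$. The control is* $M$-admissible *if there are integers $0=n_0<n_1<\cdots$ such that $\bigcup_{n_k\le n<n_{k+1}}I_n=I$ for every $k$, and $n_{k+1}-n_k\le M_k$ for all large $k$. The interval $[n_k,n_{k+1}[$ is the $k$th* sweep.

For finite $I$, the control condition of [8] corresponds to bounded $M$.

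### C. Elementary properties

In Propositions 4 and 8, and in all proofs of convergence, we move the origin to $r$ and use the scalar product $\langle\cdot\mid\cdot\rangle_R$, dropping its subscript. Put $h_n=\|x_n\|^2$, $s_n=\|x_{n+1}-x_n\|$, and

$$g_n(y)=\langle x_n\mid y-x_n\rangle=\tfrac12\big(\|y\|^2-h_n-\|y-x_n\|^2\big).\tag{2}$$

Thus $D_n=\{g_n\ge0\}$, and

$$y\in D_n\quad\Rightarrow\quad\|y-x_n\|^2\le\|y\|^2-h_n.\tag{3}$$

The next facts are essentially standard [5], [7].

**Proposition 4** (See Appendix)

i) *If $y\in D_n\cap\bigcap_{i\in I_n}S_i$, then $y\in D_{n+1}$. In particular, $S\subset D_n$ for every $n$.*

ii) *$h_n+s_n^2\le h_{n+1}\le\|\overline x\|^2$.*

iii) *$\|p_{i,n}-x_n\|\le Cs_n$ for every $i\in I_n$.*

iv) *If $x_n\to p$ along a subsequence on which $i\in I_n$, then $p\in S_i$.*

v) *Suppose that the control is repetitive and $x_n\not\to\overline x$. Then $\rho=\lim\|x_n\|$ lies in $]0,\|\overline x\|[$, and $\inf_nd_S(x_n)>0$. The set $\Gamma$ of cluster points is compact, connected, and has more than one point.*

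## III. EXISTING RESULTS

Haugazeau [9] proved convergence under cyclic control. Block-iterative and abstract versions are developed in [5], [7], [8], and Madariaga [12] treats randomly selected constraints. Pang [14] gives rates and examples of slow convergence, in which the iterates still tend to the solution.

For feasibility, projection methods converge in $\mathbb R^N$ under repetitive control [1], [4]. In infinite dimension, products of projections onto three subspaces can fail to converge in norm [11]. The finite-dimensional proofs rest on Fejér monotonicity, which Algorithm 2 lacks.

The condition $\sum1/M_k=\infty$ is the quasi-cyclic condition of Tseng and Bertsekas [15]. Its sufficiency here follows from the usual Cauchy–Schwarz argument, and we claim no novelty for that step. Our contributions are the unconditional result for $N\le3$, the weaker sufficient conditions for $N=4,5$, and the matching finite-dimensional counterexamples.

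Some of the tools have precedents. Designing a cone so that projections follow a prescribed curve is in the spirit of Hundal [10]. Spiral orbits with a circle of cluster points occur for nonconvex alternating projections [6]. Our transversal curves are Peano curves with inserted gaps, an idea going back to Osgood [13] and related to Assouad's embeddings [2]. Lemma 9 is a quantitative relative of the $C^{1,1}$ Sard theorem in the plane [3].

## IV. SHARP CONDITIONS ON THE CONTROL

### A. Main results

**Theorem 5** (See Appendix) *If $N\le3$, every orbit of Algorithm 2 under repetitive control converges to $\overline x$.*

**Theorem 6** (See Appendix) *Let $N\ge4$ and let $M$ be as in Definition 3.*

i) *If $\sum1/M_k=\infty$, every orbit of Algorithm 2 under $M$-admissible control converges to $\overline x$.*

ii) *Otherwise, there are a consistent problem with three Lipschitz convex constraint functions and an $M$-admissible control for which the basic version does not converge.*

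For exact projections, define

$$w_4(t)=t^{-1/2},\qquad w_5(t)=\frac{(\log t)^2}{t},\qquad w_N(t)=\frac1t\quad(N\ge6).$$

**Theorem 7** (See Appendix) *Let $N\ge4$ and let $M$ be as in Definition 3. Consider three sets and exact projections.*

i) *If $\sum w_N(M_k)=\infty$, every orbit of Algorithm 2 under $M$-admissible control converges to $\overline x$.*

ii) *Otherwise, there are a point $r$, three closed convex cones, and an $M$-admissible control for which the basic version does not converge. Two of the cones are half-spaces.*

By Proposition 4v), the orbits in both counterexamples stay at a positive distance from $S$.

### B. Geometrical mechanism

For a point $p$, let $J(p)=\{i:p\in S_i\}$ and $S(p)=\bigcap_{i\in J(p)}S_i$.

**Proposition 8** (See Appendix) *Suppose that the control is repetitive and $x_n\not\to\overline x$.*

i) *No $p\in\Gamma$ is the limit of points $y_n\in S(p)\cap D_n$ taken along a subsequence.*

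ii) *$\Gamma$ lies in the $(N-2)$-dimensional sphere $\Sigma=\{p:\|p\|^2=\langle p\mid\overline x\rangle=\rho^2\}$.*

With three sets, each late sweep of a failing orbit contains a run on a single set that travels a fixed distance along $\Sigma$. We call such a run a *pass*. With exact projections, different passes on the same set must avoid one another. Up to error terms, their squared distance must dominate the increase of $h_n$ between them.

A cross-section of the passes is therefore a packing in dimension $d=N-3$. The critical case $d=2$ is governed by the following estimate.

**Lemma 9** (See Appendix) *Let $n=4^l$ and let $u_1,\dots,u_n\in\mathbb R^2$ satisfy $\|u_i-u_j\|^2\ge|i-j|$. The open $\sqrt n$-neighborhood of these points has area at least $c\,n(l+1)^2$, with $c$ absolute.*

The next two propositions give the obstruction and the matching construction.

**Proposition 10** (See Appendix) *Let $d\in\{1,2\}$, $K\subset\mathbb N$, $A\ge1$, and let $M$ be as in Definition 3. Let $(u_k)_{k\in K}$ be bounded in $\mathbb R^d$, and let $(e_k)_{k\in K}$ be summable with $e_k\ge1/(AM_k)$. Suppose that, for $k<j$ in $K$,*

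$$\sum_{i\in K,\ k<i<j}e_i\le A\big(\|u_j-u_k\|^2+e_k+e_j\big).\tag{4}$$

*Then $\sum_{k\in K}w_{d+3}(M_k)<\infty$.*

**Proposition 11** (See Appendix) *Let $d\in\{1,2,3\}$. Let $\nu_k$, defined for large $k$, be integers such that*

$$200\le\nu_k\le\nu_{k+1}\le2\nu_k,\qquad\sum w_{d+3}(\nu_k)<\infty.$$

*Put $e(\tau)=1/\nu_{\lfloor\tau\rfloor}$. There are an integer $k_0$ and a curve $u\colon[k_0,\infty[\,\to\mathbb R^d$ such that*

$$u(k_0)=0,\qquad\|u\|\le\tfrac1{100},\qquad u\text{ is }\tfrac1{100}\text{-Lipschitz},\tag{5}$$

*and, whenever $\tau'\ge\tau+1$,*

$$\|u(\tau')-u(\tau)\|^2\ge500\int_\tau^{\tau'}e.\tag{6}$$

The counterexamples wind around a circle, taking $\nu_k$ steps in the $k$th turn, while $u$ gives their transversal displacement.

### C. Discussion

- Take three sets and exact projections. In $\mathbb R^4$, sweeps of order $k^a$ guarantee convergence exactly when $a\le2$. Sweeps of order $k(\log k)^b$ do so exactly when $b\le3$ in $\mathbb R^5$, and exactly when $b\le1$ in $\mathbb R^6$.
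- Linearizing the constraints can destroy convergence under a given bound on the sweeps. In $\mathbb R^4$, sweeps of order $k^2$ are safe for three exact projectors but not for three subgradient projectors.
- For $N\in\{4,5\}$ and four or more sets with exact projections, the condition of Theorem 7 remains necessary, since a constraint can be duplicated within its blocks. We do not know whether it remains sufficient.

## V. CONCLUSION

For finitely many constraints, the bounded-delay hypothesis of [8] can be replaced by mere repetition if and only if the dimension is at most three. In higher dimensions we have found the exact admissible growth of the sweeps, both for subgradient projections and for three sets with exact projections.

## APPENDIX A – PROOFS

**Proof of Proposition 4:** In this paragraph, unmarked scalar products and norms are the original ones. For $y\in\bigcap_{i\in I_n}S_i$, the subgradient inequality gives

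$$\langle y-x_n\mid b_n\rangle\ge\sum_i\omega_{i,n}\|p_{i,n}-x_n\|^2.$$

Hence $y\in H_n$. Also, $b_n=0$ only if $\mu=\max_i\|p_{i,n}-x_n\|$ vanishes. If $\mu>0$, then $z_n$ is the $R$-projection of $x_n$ onto $H_n$, so

$$s_n\ge\|z_n-x_n\|_R\ge\frac{\varepsilon\delta\mu^2}{\langle R^{-1}b_n\mid b_n\rangle^{1/2}}\ge\varepsilon\delta\|R^{-1}\|^{-1/2}\mu.$$

This proves iii).

The characterization of projections gives $D_n\cap H_n\subset D_{n+1}$, whence i). Applying (3) to $x_{n+1}$ and to $\overline x$ gives ii). In particular, $s_n\to0$. Subgradients are bounded on bounded sets, so iii) gives $f_i(x_n)\le Cs_n$ for $i\in I_n$, whence iv).

For v), inequality (3) with $y=\overline x$ shows that $\rho<\|\overline x\|$. Thus $d_S(x_n)\ge\|\overline x\|-\rho$. A bounded sequence in $\mathbb R^N$ with vanishing steps has a compact connected cluster set. If $\Gamma$ were a singleton, it would lie in $S$ by iv). Hence it has more than one point, and $\rho>0$. ∎

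**Proof of Proposition 8:** i) By Proposition 4iv), $p$ has a neighborhood $U$ such that $I_m\subset J(p)$ whenever $m$ is large and $x_m\in U$.

Suppose that such points $y_n$ exist, and put $\beta_n=(\|y_n\|^2-h_n)^{1/2}\to0$. Fix a large $n$ in the subsequence, so that the closed ball $B(y_n,\beta_n)$ lies in $U$. If $m\ge n$ and $y_n\in D_m$, then (3) puts $x_m$ in this ball. Hence $I_m\subset J(p)$ and $y_n\in D_{m+1}$. By induction, the whole tail of the orbit lies in the ball. It follows that $x_m\to p$, contrary to Proposition 4v).

ii) Let $p\in\Gamma$. Since $g_n(\overline x)\ge0$, we have $\langle p\mid\overline x-p\rangle\ge0$. Suppose that the inequality is strict. For each $t\in\,]0,1]$, the point $p+t(\overline x-p)\in S(p)$ then lies in $D_n$ for all large $n$ in a subsequence converging to $p$. A diagonal choice with $t\to0$ contradicts i). ∎

We shall use the following coordinates for a failing orbit. Put $\eta_n=g_n(\overline x)\ge0$, so that $\eta_n\to0$ by Proposition 8ii). For large $n$,

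$$x_n=\frac{h_n+\eta_n}{\|\overline x\|^2}\,\overline x+\Big(h_n-\frac{(h_n+\eta_n)^2}{\|\overline x\|^2}\Big)^{1/2}\theta_n,\tag{7}$$

where $\theta_n$ is a unit vector orthogonal to $\overline x$. Since $0<\rho<\|\overline x\|$, the coordinates $(h,\eta,\theta)$ are bi-Lipschitz near $\Sigma=\{h=\rho^2,\ \eta=0\}$.

**Proof of Theorem 5:** Suppose that $x_n\not\to\overline x$. For $N\le2$, the set $\Sigma$ is finite, which contradicts Proposition 4v). For $N=3$, $\Gamma$ is the circle $\Sigma$ or a nondegenerate arc of it.

Among the points of the relative interior of $\Gamma$, choose $p$ with $\operatorname{card}J(p)$ minimal. Every nearby $q\in\Sigma$ satisfies $J(q)\subset J(p)$, because the sets are closed. Minimality gives equality, so $q\in S(p)$.

Consider a subsequence converging to $p$, and let $q_n\in\Sigma$ have angular coordinate $\theta_n$. Then $q_n\to p$, and (7) gives a constant $C_0$ such that

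$$\|q_n-x_n\|^2\le2C_0\big((\rho^2-h_n)^2+\eta_n^2\big).$$

By (2), $g_n(q_n)\ge-C_0\eta_n^2$ for large $n$. Set

$$y_n=(1-C_0\eta_n)q_n+C_0\eta_n\overline x.$$

For large $n$ we have $y_n\in S(p)$, and $g_n(y_n)\ge0$ because $g_n$ is affine. Since $y_n\to p$, this contradicts Proposition 8i). ∎

**Proof of Theorem 6i):** Let $E_k$ be the sum of $s_n^2$ over the $k$th sweep. Since $\sum E_k<\infty$ and $\sum1/M_k=\infty$, we have $\liminf M_kE_k=0$. For large $k$, the iterates in that sweep have diameter at most $(M_kE_k)^{1/2}$. Hence a subsequence of sweeps shrinks to a point, which lies in $S$ by Proposition 4iv). Proposition 4v) now gives $x_n\to\overline x$. ∎

**Proof of Lemma 9:** Let $4^l\beta_l$ be the infimum of the area in question. Clearly $\beta_0=\pi$. Fix a configuration of $n=4^l$ points, and let $\varrho(z)$ be the distance from $z$ to it.

For $m<l$, put $T=4^m$ and split the indices into $n/T$ intervals $B$ of length $T$. Define

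$$\phi_B(z)=\max\Big\{0,\ \max_{1\le i\le n}\big(2T-\tfrac18d_B(i)-\|z-u_i\|^2\big)\Big\}.$$

This function is Lipschitz and compactly supported. It is at least $T$ on the $2^m$-neighborhood of $\{u_i:i\in B\}$. The planar Sobolev inequality $\|\phi\|_{L^2}\le C\|\nabla\phi\|_{L^1}$ yields

$$T\,2^m\sqrt{\beta_m}\le C\int\|\nabla\phi_B\|.\tag{8}$$

Suppose that $\phi_B(z)>0$. Let $i$ attain the maximum, and let $u_j$ be a point nearest to $z$. Then

$$\|z-u_i\|^2-\varrho(z)^2\le\tfrac18|i-j|\le\tfrac18\|u_i-u_j\|^2\le\tfrac12\|z-u_i\|^2.$$

Thus $\|\nabla\phi_B\|\le2\sqrt2\,\varrho$ almost everywhere.

Moreover, $\|z-u_i\|^2<2T$, $d_B(i)<16T$, and $|i-j|<8T$. Hence $\varrho(z)<2^{m+1}$ and $d_B(j)<24T$, so at most $49$ of the functions $\phi_B$ are positive at $z$. Summing (8) over $B$ gives

$$n\sqrt{\beta_m}\le C\int_{\{\varrho<2^{m+1}\}}2^{-m}\varrho.$$

Now sum over $m<l$. The integrands add up to at most $4$ and vanish outside $\{\varrho<2^l\}$. Therefore

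$$\beta_l\ge c_0\sum_{m<l}\sqrt{\beta_m}$$

with $c_0$ absolute. Induction gives $\beta_l\ge\min\{\pi,c_0^2/16\}\,(l+1)^2$. ∎

**Proof of Proposition 10:** The classes $K_l=\{k\in K:2^l\le M_k<2^{l+1}\}$ are finite and consecutive in $K$. Let $m_l=\operatorname{card}K_l$. Classes with $m_l<2^{l/3}$ contribute a convergent series, so consider only large $l$ with $m_l\ge2^{l/3}$.

Split $K_l$ into consecutive groups of $\lceil8A\rceil$ indices, discarding the remainder. The sum of $e_k$ over each group is at least $2^{-l}$. Since $\sum_{q\ge0}2^{-q/4}<\infty$, there is an integer $q\ge0$ such that at least $c2^{-q/4}m_l$ groups have their sum in $[t_l,2t_l[$, where $t_l=2^{q-l}$.

Among these groups, take every second one, and select from it an index with smallest $e_k$. Then $e_k\le t_l/(4A)$. At least $|a-b|$ complete groups of sum at least $t_l$ lie between the $a$th and $b$th selected indices. By (4), the corresponding points have squared distance at least

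$$t_l|a-b|/(2A).\tag{9}$$

Retain $n_l$ consecutive selected indices, leaving at least $2n_l$ selected indices on each side. We can take $n_l$ to be a power of $4$ with $n_l\ge c2^{-q/4}m_l$. Since $t_l\le\sum e_k$, we have $2^q\le C2^l$. Consequently,

$$n_l\ge c2^{l/12},\qquad n_lt_l^{d/2}\ge c\,m_l2^{-ld/2}.\tag{10}$$

Let $U_l$ be the open neighborhood of the retained points with radius $r_l=(n_lt_l/(2A))^{1/2}$. By (4), retained points from two different classes $l,l'$ have squared distance at least

$$\frac{2(n_lt_l+n_{l'}t_{l'})-(t_l+t_{l'})/4}{A}\ge(r_l+r_{l'})^2.$$

The sets $U_l$ are therefore disjoint. They lie in one bounded set, because $n_lt_l\le\sum e_k$.

If $d=1$, (9) shows that $U_l$ has length at least $cn_lt_l^{1/2}$. If $d=2$, (9) and Lemma 9 show that its area is at least $cn_lt_l(\log n_l)^2$. By (10), its measure is in both cases at least $c\sum_{k\in K_l}w_{d+3}(M_k)$. Summing over $l$ completes the proof. ∎

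**Proof of Theorem 7i):** For $N\ge6$, use Theorem 6i). Let $N\in\{4,5\}$, put $d=N-3$, and suppose that $x_n\not\to\overline x$. All sweeps considered below are sufficiently late.

*Step 1: passes.* Since $\Gamma\cap S=\emptyset$, there is $c_1>0$ such that $\max_id_{S_i}(x_n)\ge10c_1$ for large $n$. In sweep $k$, choose a shortest interval $[a,b]$ that uses all three indices. The projections are exact, so Proposition 4iii) shows that the iterates on $[a,b]$ have diameter at least $5c_1$. In particular, $b-a\to\infty$.

By minimality, $I_a$ contains an index unused on $]a,b]$, and $I_b$ contains an index unused on $[a,b[$. These two indices differ. Hence $I_n=\{i_k\}$ for $a<n<b$, where $i_k$ is the third index.

Choose $a<a'<b'<b$ with $\|x_{a'}-x_{b'}\|\ge4c_1$. Let $a''$ be the first time after $a'$ with $\|x_{a''}-x_{a'}\|\ge c_1$. Put

$$W_k=[a',a''[\,,\qquad e_k=\sum_{n\in W_k}s_n^2.$$

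Then $\sum e_k<\infty$, and $e_k\ge c_1^2/M_k$ by Cauchy–Schwarz.

If $n\in W_k$ and $y\in S_{i_k}\cap D_n$, then $y\in D_{b'}$. Applying (3) at times $n$ and $b'$ gives

$$3c_1\le\|x_n-x_{b'}\|\le2(\|y\|^2-h_n)^{1/2}.\tag{11}$$

*Step 2: separation.* Fix $t\in\,]0,1[$ with $t\|\overline x\|^2\le c_1^2$. Let $n\in W_k$ and $m\in W_j$, where $i_k=i_j=i$. The point $y=(1-t)p_{i,m}+t\overline x$ lies in $S_i$, and $\|y\|^2-h_n\le c_1^2+o(1)$ as $k,j\to\infty$. By (11), $g_n(y)<0$. Proposition 4iii) then gives

$$(1-t)g_n(x_m)+t\eta_n\le Cs_m.$$

Taking $m=n$ yields $\eta_n\le Cs_n$. In general, (2) yields

$$h_m-h_n\le\|x_m-x_n\|^2+Cs_m.$$

For $k<j$, estimate $\|x_m-x_n\|$ through (7) and absorb the term $C(h_m-h_n)^2$ into the left side. With Proposition 4ii), we obtain

$$\sum_{k<l<j}e_l\le h_m-h_n\le C\big(\|\theta_m-\theta_n\|^2+s_m+s_n\big).\tag{12}$$

*Step 3: a cross-section.* By (7), every pass satisfies $\|\theta_{a''}-\theta_{a'}\|\ge c_2$ for a fixed $c_2\in\,]0,1]$. Split the passes into finitely many families and keep one on which $\sum w_N(M_k)=\infty$. We may thus assume that $i_k$ is constant and that every starting direction $\theta_{a'}$ is within $c_2/10$ of a fixed unit vector $\theta^*\perp\overline x$.

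For $\sigma\in\Lambda=[c_2/4,c_2/2]$, let $n(k,\sigma)$ be the first $n\in W_k$ with $\|\theta_{n+1}-\theta^*\|\ge\sigma$. The values of $\sigma$ that select a given $n$ have measure at most $Cs_n$. Hence

$$\int_\Lambda s_{n(k,\sigma)}\,d\sigma\le Ce_k.$$

By Markov's inequality, $s_{n(k,\sigma)}\le Ce_k$ on a set $\Lambda_k$ of measure at least $|\Lambda|/2$.

The function $\sum_kw_N(M_k)\mathbf 1_{\Lambda_k}$ is infinite at some $\sigma$. Otherwise it would be bounded on a set of measure at least $3|\Lambda|/4$, whereas its integral over such a set is infinite. Fix this $\sigma$ and keep the indices $k$ with $\sigma\in\Lambda_k$.

The unit vectors $\theta\perp\overline x$ with $\|\theta-\theta^*\|=\sigma$ form a $d$-dimensional sphere. Each $\theta_{n(k,\sigma)}$ is within $Ce_k$ of a point of it. Cover that sphere by finitely many bi-Lipschitz charts with bounded images in $\mathbb R^d$, and keep a chart on which the series still diverges. By (12), the images $u_k$ of these points satisfy (4). This contradicts Proposition 10. ∎

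**Proof of Proposition 11:** A *chain* is a polygonal path with vertices $v_i$ and weights $\mu_i>0$ such that

$$\operatorname{dist}\big([v_{i-1},v_i],[v_j,v_{j+1}]\big)^2\ge\mu_i+\cdots+\mu_j\qquad(i<j).\tag{13}$$

An edge missing at an end of the path is replaced by that endpoint. A finite chain must also lie in a nondegenerate axis-parallel box and join two opposite corners of it.

Chains remain chains under coordinate reflections, coordinate dilations by factors at least $1$, and decrease of the weights. A *bead* of weight $\mu$ is the chain with two vertices, each of weight $\mu$, at opposite corners of a cube of side $\sqrt{2\mu}$.

*Concatenation.* Consider finitely or countably many finite chains with total weights $T_a$. Dilate their boxes to a common cross-section and line them up along a coordinate axis. Leave a gap of at least $\sqrt{T_a+T_{a+1}}$ after box $a$. Reflect the chains so that consecutive ones are joined by edges parallel to this axis.

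The resulting path satisfies (13). For two vertices in the same box, project onto that box. This collapses the joining edges to their endpoints and increases no distance. For vertices in boxes $a<b$, the relevant edges are separated by all the intervening gaps, whose sum is at least $(T_a+\cdots+T_b)^{1/2}$. An odd number of chains produces a chain joining opposite corners.

Concatenating triples along each axis in turn gives the following rule.

(∗) *Any $3^d$ chains of total weight at most $T$ each, in cubes of side at most $L$, combine in the given order into a chain in a cube of side $3L+2\sqrt{3^dT}$.*

We claim that, for large suitable $k_0$, the beads of weights $1/\nu_k$, $k\ge k_0$, can be assembled in order into a chain of arbitrarily small diameter.

*Case $d=1$.* Concatenate all the beads. The length is at most $C\sum_{k\ge k_0}\nu_k^{-1/2}$.

*Case $d=2$.* By (∗), $9^m$ beads of weight $\mu$ fit in a square of side $C(m+1)3^m\sqrt\mu$. Group the indices into intervals of length $9^l$ beginning at $\kappa_l=(9^l-1)/8$. Put

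$$\epsilon_l=\max\{1/\nu_{\kappa_l},81^{-l}\},\qquad\alpha_l=(l+1)^29^l\epsilon_l.$$

Monotonicity and $\sum1/\nu_k<\infty$ give $\nu_k\ge k$ eventually. Hence $\sum(\log k)^2/\nu_k<\infty$, and condensation gives $\sum\alpha_l<\infty$.

Fix $\zeta\in\,]0,1[$. Since $9^{-l}\le\alpha_l\to0$, for large $l$ there is an integer $q\in[0,l]$ with

$$\zeta/3<3^q\sqrt{\alpha_l}\le\zeta.$$

Raise the weights in group $l$ to $\epsilon_l$, and assemble its beads into $9^q$ squares of $9^{l-q}$ beads each. Concatenate these vertically. The column has height at most $C3^q\sqrt{\alpha_l}\le C\zeta$ and width at most $C3^{-q}\sqrt{\alpha_l}\le C\alpha_l/\zeta$.

Now concatenate the columns $l\ge l_0$ horizontally, with $k_0=\kappa_{l_0}$. The total width is at most

$$C\sum_{l\ge l_0}\Big(\frac{\alpha_l}{\zeta}+\frac{\sqrt{\alpha_l}}{l+1}\Big).$$

This is the tail of a convergent series, by Cauchy–Schwarz. Choose first $\zeta$ small and then $l_0$ large.

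*Case $d=3$.* Round the bead weights up to powers of $1/27$. Consider a finite nonincreasing list of such weights whose sum $T$ is a power of $1/27$. It is either a singleton or splits into $27$ consecutive lists of sum $T/27$. Since $3/\sqrt{27}<1$, induction and (∗) put it in a cube of side $C\sqrt T$.

From the infinite list, repeatedly remove an initial segment whose sum is the largest power of $1/27$ strictly below the remaining sum. Such a segment exists because the weights are nonincreasing powers of $1/27$. Each value of the sum occurs at most $26$ times. Concatenating the corresponding cubes gives diameter at most $C(\sum_{k\ge k_0}1/\nu_k)^{1/2}$. This proves the claim.

*Parametrization.* Let the path pass through the two vertices of bead $k$ at times $k$ and $k+\frac12$, and interpolate linearly. For $\tau'\ge\tau+1$, apply (13) to the vertices at times $\lceil2\tau\rceil/2<\lfloor2\tau'\rfloor/2$. Since $\nu_{k+1}\le2\nu_k$, the points at times $\tau$ and $\tau'$ have squared distance at least $\frac23\int_\tau^{\tau'}e$.

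Take a chain of diameter at most $1/6000$, move its initial point to $0$, and multiply it by $30$. This gives (5) and (6). ∎

**Proof of Theorems 6ii) and 7ii):** For Theorem 7ii), we may take $N\in\{4,5,6\}$, and we put $w=w_N$. For Theorem 6ii), we may take $N=4$, and we put $w(t)=1/t$. Higher dimensions follow by adding free coordinates. Let $d=N-3$. We use the standard scalar product on $\mathbb R^N=\mathbb R\times\mathbb R^{d+2}$ and take $r=(1,0)$.

Since $\sum w(M_k)<\infty$, we have $M_k\to\infty$. Starting from the value $200$ at a large index, define

$$\nu_{k+1}=\min\{2\nu_k,\ M_{\lfloor(k+1)/2\rfloor}-2\}.$$

This sequence is nondecreasing. Since $w(2t)\le0.8\,w(t)$ for $t\ge200$, we also have $\sum w(\nu_k)<\infty$. Put $e(\tau)=1/\nu_{\lfloor\tau\rfloor}$.

Steps 1–3 apply to any curve $u$ satisfying (5).

*Step 1: a spiral.* Divide each interval $[k,k+1]$, $k\ge k_0$, into $\nu_k$ equal parts. Let $\tau_0<\tau_1<\cdots$ be the division points, and put $\Delta_n=\tau_{n+1}-\tau_n$. Define the unit vectors

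$$\vartheta(\tau)=\Big(\sqrt{1-\|u(\tau)\|^2}\,(\cos2\pi\tau,\sin2\pi\tau),\ u(\tau)\Big),\qquad\vartheta_n=\vartheta(\tau_n).$$

By (5),

$$(1-10^{-4})\,4\sin^2\pi(\tau'-\tau)\le\|\vartheta(\tau')-\vartheta(\tau)\|^2\le40(\tau'-\tau)^2.\tag{14}$$

Set $\rho_0=2$, $\rho_{n+1}=\rho_n/\langle\vartheta_n\mid\vartheta_{n+1}\rangle$, and $\xi_n=\rho_n\vartheta_n$. The radii increase strictly. They are bounded because $\sum\Delta_n^2=\sum1/\nu_k<\infty$. By construction,

$$\langle\xi_n\mid\xi_{n+1}-\xi_n\rangle=0,\qquad\langle\xi_n\mid\xi_m-\xi_n\rangle<0\quad(m<n).\tag{15}$$

Call $(n,m)$ *separated* if $m\ge n+2$ and (6) holds for $\tau=\tau_n$ and $\tau'=\max\{\tau_m,\tau_n+1\}$. For such a pair, put

$$\sigma=\tau_m-\tau_n,\qquad E=\sum_{n\le i<m}\Delta_i^2=\int_{\tau_n}^{\tau_m}e,\qquad\chi=\|\vartheta_m-\vartheta_n\|.$$

We check that $\chi^2\ge55E$, using $E\le\Delta_n\sigma$ and $\sigma\ge\frac32\Delta_n$.

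- If $\sigma\le0.1$, (14) gives $\chi^2\ge38\sigma^2\ge57E$.
- If $0.1\le\sigma\le0.9$, then $\chi^2\ge0.38$ and $E\le1/200$.
- If $0.9\le\sigma\le1$, then $\chi^2\ge38(1-\sigma)^2$. Hence $\|u(\tau_n+1)-u(\tau_n)\|\le\chi+\sqrt{40}(1-\sigma)\le3\chi$, and (6) applies.
- If $\sigma\ge1$, (6) applies directly.

Also, $\rho_n/\rho_m\ge\prod_{n\le i<m}(1-20\Delta_i^2)\ge1-20E$. Every separated pair therefore satisfies

$$\langle\xi_n\mid\xi_m-\xi_n\rangle=\rho_n\rho_m\Big(1-\frac{\chi^2}2-\frac{\rho_n}{\rho_m}\Big)\le-\Delta_n^2.\tag{16}$$

*Step 2: the cuts.* Put

$$y_n=\frac{(1,\xi_n)}{1+\rho_n^2},\qquad v_n=(\rho_n^2,-\xi_n),\qquad a_n=\varphi_nv_{n+1}-v_n,$$

where $\varphi_n>0$ is to be chosen. Then

$$r-y_n=\frac{v_n}{1+\rho_n^2},\qquad\langle v_n\mid y_m\rangle=-\frac{\langle\xi_n\mid\xi_m-\xi_n\rangle}{1+\rho_m^2}.$$

By (15), $\langle a_n\mid y_n\rangle>0$ and $\langle a_n\mid y_{n+1}\rangle=0$. By (15), (16), and boundedness, we can take $\varphi_n$ so small that

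$$\langle a_n\mid y_m\rangle\le0\quad\text{if }m<n,\ \text{if }m=n+1,\ \text{or if }(n,m)\text{ is separated}.\tag{17}$$

Since $\rho_n\ge2$, we can also keep the angle between $a_n$ and $-r$ below $\pi/4$. Then $\langle a_n\mid a_m\rangle\ge0$ for all $m,n$.

Suppose that the current iterate is $y_n$ and the new cut is $A_n=\{y:\langle a_n\mid y\rangle\le0\}$. The other half-space in Step ④ is $\{y:\langle v_n\mid y\rangle\le0\}$. The point $y_{n+1}$ lies on both boundaries, and $r-y_{n+1}$ is a positive multiple of $a_n+v_n$. The next iterate is therefore $y_{n+1}$.

*Step 3: initialization and control.* Let $S_1$ and $S_2$ be the half-spaces through $0$ with outer normals

$$c_+=(2,-1,-1,0,\dots,0),\qquad c_-=(2,-1,1,0,\dots,0).$$

Use their distance functions as $f_1$ and $f_2$. Activating $S_1$ first gives $x_1=(\frac13,\frac13,\frac13,0,\dots,0)\notin S_2$ and $D_1=S_1$. Activating $S_2$ next gives the projection of $r$ onto $S_1\cap S_2$. This is $y_0=(\frac15,\frac25,0,\dots,0)$, because $y_0$ lies on both boundaries and $r-y_0=(c_++c_-)/5$.

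Suppose that a third constraint is satisfied at $0$ and produces the cut $A_n$ at every $y_n$. Activating it repeatedly drives the orbit through $y_0,y_1,\dots$. In turn $k$, the division points nearest to $k+\frac18$ and $k+\frac78$ give iterates in $S_1$ and $S_2$, respectively. Insert one activation of the corresponding half-space at each of these points. These activations leave the iterate unchanged.

Each turn is now a sweep, the first one also containing the two initial iterations. For large $k$, sweep number $k-k_0$ has length

$$\nu_k+2\le M_{\lfloor k/2\rfloor}\le M_{k-k_0}.$$

The control is thus $M$-admissible, and $0\in S$. The orbit does not converge, since $\vartheta_n$ makes infinitely many full turns. It remains to supply the third constraint.

*Step 4: exact projections.* Take $u$ from Proposition 11. Then (17) holds for all $m\ne n$. Let $S_3=\bigcap_nA_n$, a closed convex cone. The projection of $y_m$ onto $A_m$ is $p_m=y_m-t_ma_m$ with $t_m>0$. For $n\ne m$,

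$$\langle a_n\mid p_m\rangle=\langle a_n\mid y_m\rangle-t_m\langle a_n\mid a_m\rangle\le0.$$

Hence $p_m\in S_3\subset A_m$. It follows that $p_m$ is the projection of $y_m$ onto $S_3$, and the resulting cut is $A_m$. This proves Theorem 7ii).

*Step 5: subgradient projections.* Here $d=1$. Choose integers $k_0<k_1<\cdots$ such that

$$500\int_{k_{j-1}}^\infty e\le\big(2^{-j}/200\big)^2\qquad(j\ge1).$$

Let $u(k_0)=0$. For $j\ge1$, let $u$ increase linearly by $2^{-j}/100$ on $[k_j-\frac12,k_j+\frac12]$, and let it be constant elsewhere. Then (5) holds.

Partition the indices into the finite batches $\{n:k_{j-1}\le\tau_n<k_j\}$. An interval of length at least $1$ containing $k_j$ contains at least half of the $j$th interval of increase. Consequently, $(n,m)$ is separated whenever $m\ge n+2$ and $m$ lies in a later batch than $n$.

Within each batch, choose $\gamma_n>0$ successively so that

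$$\gamma_n\langle a_n\mid y_n\rangle\ge2\gamma_m\langle a_m\mid y_n\rangle\tag{18}$$

for all earlier $m$ in that batch. Rescale the coefficients of each batch so that $\gamma_n\|a_n\|\le1$. By (17), inequality (18) holds for every $m\ne n$. The function

$$f_3(y)=\max\Big\{0,\ \sup_m\gamma_m\langle a_m\mid y\rangle\Big\}$$

is convex and $1$-Lipschitz, and it vanishes at $0$. By (18), it coincides with $\gamma_n\langle a_n\mid\cdot\rangle$ near $y_n$. Its only subgradient at $y_n$ is therefore $\gamma_na_n$, and the resulting cut is $A_n$. This proves Theorem 6ii). ∎
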